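# A Short Proof of Safety and Formation Tracking for an Estimator-Based Controller of Non-Holonomic Robots

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short proof of the main theorem of Bohara and Farzan on communication-free formation control. The theorem concerns their estimator and closed-form control laws, applied without saturation and with a nonzero steering denominator. It states that the safe sets are forward invariant when the velocity-estimation errors stay within margins that the setpoints accommodate, and that the formation errors decay exponentially under constant predecessor velocity. One complex substitution turns the estimator error into two first-order filters in a loop of gain less than one. The follower's rotation acts only on a phase and disappears on taking absolute values. The proof then needs only the triangle inequality and an integrating factor. For bounded predecessor acceleration, we also recover the original constants and show that the originally approximate error estimates are rigorous ultimate bounds.

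## I. Introduction

A robot that follows another without a communication link must keep its place in the formation [1] using a velocity that it can only estimate. Control barrier functions (CBFs) [2] express the spacing requirement as a differential inequality, and observer-based variants tighten this inequality by a bound on the estimation error [3], [4].

Bohara and Farzan developed a closed-form controller of this kind for one-dimensional platoons [5] and then for planar non-holonomic formations [6]. The main result of [6], its Theorem 2, establishes safety and exponential formation tracking. The central difficulty is that the estimator runs in a rotating frame, so its error dynamics depend on an arbitrary signal $\omega(t)$. The proof in [6], which is the only earlier one we know, has four parts: (i) an estimator Lyapunov function built from six squares, whose derivative contains eight rotation terms that must cancel; (ii) two further Lyapunov functions for the tracking errors; (iii) a composite function joining the three; and (iv) a chain of robust CBF inequalities followed by an invariance theorem.

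Here part (i) is replaced by the sum of two scalar inequalities, and parts (ii)–(iv) by one linear equation for the spacing error. The contributions, under the conventions of Section II, are:

i. A reduction of the estimator error to two first-order filters, which gives stability for every $\omega(t)$ and all gains allowed in [6] without a quadratic Lyapunov function (Theorem 1).

ii. A self-contained proof of Theorems 2 and 3 of [6] with no added hypothesis (Theorems 2 and 3 below).

iii. For bounded predecessor acceleration, a derivation of the explicit inequalities in Theorem 1 of [6], and ultimate bounds at least as small as the approximate ones given there (Section IV).

The proof of the main theorem is complete in Section III and uses no cited result. Its ingredients have precedents. Shifting a velocity variable by a multiple of position is familiar from reduced-order observers [7]. Comparing the norms of subsystems goes back to vector Lyapunov functions [8] and block logarithmic norms [9]; see also [10]. The decoupled equation (13) for the estimated tracking error is due to [6, Theorem 3], with a one-dimensional precursor in [5]. What we add is the form (9) of the estimator error and the argument it permits. String stability, a separate result of [6], is not treated.

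## II. Problem Description

The model, estimator, and control laws in this section are those of [6].

### A. Predecessor-Follower Dynamics

The follower has speed $v$, acceleration $u=\dot v$, and angular velocity $\omega$. In its frame, a predecessor has relative position $(d_x,d_y)$, velocity $(v_x^p,v_y^p)$, and acceleration $(a_x^p,a_y^p)$, with

$$
\begin{aligned}
\dot d_x&=v_x^p-v+d_y\omega, &\qquad \dot v_x^p&=a_x^p+v_y^p\omega,\\
\dot d_y&=v_y^p-d_x\omega, & \dot v_y^p&=a_y^p-v_x^p\omega .
\end{aligned}\tag{1}
$$

The signals $\omega,a_x^p,a_y^p$ are locally integrable, and differential relations are understood almost everywhere. The index $i$ ranges over $\{x,y\}$.

### B. Estimator

Hats denote estimates, and tildes denote estimate minus true value. The estimator is

$$
\begin{aligned}
\dot{\hat d}_x&=\hat v_x^p-v+d_y\omega+g_d\tilde d_x, &\qquad \dot{\hat v}_x^p&=g_v\tilde d_x+\hat v_y^p\omega+p\omega\tilde d_y,\\
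\dot{\hat d}_y&=\hat v_y^p-d_x\omega+g_d\tilde d_y, & \dot{\hat v}_y^p&=g_v\tilde d_y-\hat v_x^p\omega-p\omega\tilde d_x,
\end{aligned}\tag{2}
$$

with error vector $\tilde e=(\tilde d_x,\tilde v_x^p,\tilde d_y,\tilde v_y^p)$. Throughout, the gains satisfy

$$
g_d<0,\quad g_v<0,\quad r>0,\quad r^2+rg_d-g_v=0,\quad p=-r/2. \tag{3}
$$

In [6] it is further required that $r>1$. We write $k\triangleq-g_d$ and $\ell\triangleq-g_v$.

### C. Control Laws

The longitudinal channel follows the $X^+$-edge predecessor, and the lateral channel follows the $Y$-edge predecessor. These robots may differ. Each has its own copy of (1) and (2), and every formula for a channel refers to that channel's copy.

Let $T>0$ be the time headway, $d_i^*$ the setpoints, and $d_{sx}>0$, $d_{sy}\ne0$ the safety distances (both written $d_s$ in [6]). Put $\sigma_i\triangleq\operatorname{sgn}d_{si}$ and $\delta_i\triangleq\sigma_i(d_i^*-d_{si})$. The formation errors and safety functions are

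$$
\eta_x\triangleq d_x-d_x^*-Tv,\qquad \eta_y\triangleq d_y-d_y^*,\qquad h_i\triangleq\delta_i+\sigma_i\eta_i. \tag{4}
$$

Thus $h_x=d_x-d_{sx}-Tv$ and $h_y=\sigma_y(d_y-d_{sy})$ are the functions $h_1$ and $h_2$ of [6].

Given error margins $E_{vi}>0$, the control laws are

$$
\begin{aligned}
Tu&=\hat v_x^p-v+d_y\omega+kh_x-(E_{vx}+x_c),\\
d_x\omega&=\hat v_y^p+k(d_y-d_{sy})-\sigma_y(E_{vy}+y_c),
\end{aligned}
$$

with slacks $x_c=k\delta_x-E_{vx}$ and $y_c=k\delta_y-E_{vy}$. Inserting the slacks gives

$$
Tu=\hat v_x^p-v+d_y\omega+k\eta_x,\qquad d_x\omega=\hat v_y^p+k\eta_y. \tag{5}
$$

The setpoint condition of [6] says that the slacks are nonnegative:

$$
k\delta_i\ge E_{vi},\qquad i\in\{x,y\}. \tag{6}
$$

As in the proofs of [6], closed-loop statements concern trajectories on $[0,\infty)$ along which (5) is applied as written. In particular, the inputs are not saturated and $d_x\neq0$ in the steering law.

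## III. Analysis of the Estimator-Based Controller

We use one elementary fact. If $\dot\phi\le-\alpha\phi+g$ with $\alpha>0$ and $g\ge0$, then multiplying by $\mathrm e^{\alpha t}$ and integrating gives

$$
\phi(t)\le \mathrm e^{-\alpha t}\phi(0)+\frac1\alpha\sup_{[0,t]}g,\qquad 
\limsup_{t\to\infty}\phi\le\frac1\alpha\limsup_{t\to\infty}g. \tag{7}
$$

The second bound follows by starting the first at arbitrarily late times.

### A. Estimator Stability

With $\mathrm j$ the imaginary unit, let

$$
z\triangleq\tilde d_x+\mathrm j\tilde d_y,\qquad w\triangleq\tilde v_x^p+\mathrm j\tilde v_y^p,\qquad a\triangleq a_x^p+\mathrm ja_y^p .
$$

Subtracting (1) from (2) gives

$$
\dot z=-kz+w,\qquad \dot w=-\ell z-\mathrm j\omega\,(w+pz)-a. \tag{8}
$$

The rotation multiplies only $\xi\triangleq w+pz$, so we use $\xi$ as a state in place of $w$. With $b\triangleq-p=r/2$, $m\triangleq k-b$, and $c\triangleq bm-\ell$, equation (8) becomes

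$$
\dot z=-mz+\xi,\qquad \dot\xi=-(b+\mathrm j\omega)\,\xi+cz-a. \tag{9}
$$

The gain relation (3) reads $\ell=2b(m-b)$. Hence $m>b>0$ and $0<\ell<2bm$, so that $|c|<bm$. In other words, the two filters in (9) form a loop of gain $|c|/(bm)<1$. By continuity, we can fix $\gamma\in(0,b)$ with

$$
|c|\le(b-\gamma)(m-\gamma). \tag{10}
$$

**Theorem 1.** *Under (3), for every $\omega(t)$, the norm $N\triangleq|\xi|+(b-\gamma)|z|$ of the error $\tilde e$ satisfies*

$$
\dot N\le-\gamma N+|a|.
$$

*Consequently, if $|a_i^p|\le a_{\max}$, then $\tilde e$ is globally uniformly ultimately bounded (GUUB), with a bound proportional to $a_{\max}$ and independent of $\omega$. If $a\to0$, then $\tilde e\to0$, and the convergence is exponential if $a\equiv0$.*

*Proof.* For a locally absolutely continuous complex function $f$, we have $\frac{d}{dt}|f|=\operatorname{Re}(\bar f\dot f)/|f|$ where $f\ne0$. At a zero of $f$, the function $|f|$ has a minimum, so its derivative vanishes if it exists. Since $\operatorname{Re}(\mathrm j\omega|\xi|^2)=0$, equation (9) gives

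$$
\tfrac{d}{dt}|z|\le-m|z|+|\xi|,\qquad \tfrac{d}{dt}|\xi|\le-b|\xi|+|c||z|+|a|. \tag{11}
$$

Add $b-\gamma$ times the first inequality to the second and use (10):

$$
\dot N\le-\gamma|\xi|-\big[(b-\gamma)m-|c|\big]|z|+|a|\le-\gamma N+|a|.
$$

The remaining claims follow from (7). ∎

### B. Safety and Formation Tracking

Differentiating (4) along (1) and inserting (5) gives the same equation in both channels:

$$
\dot\eta_i+k\eta_i=-\tilde v_i^p. \tag{12}
$$

By (8), $\dot{\tilde d}_i+k\tilde d_i=\tilde v_i^p$. Adding the two equations, the estimated tracking error $e_i\triangleq\eta_i+\tilde d_i$ satisfies

$$
\dot e_i=-ke_i,\qquad\text{so}\qquad \eta_i(t)=\mathrm e^{-kt}e_i(0)-\tilde d_i(t). \tag{13}
$$

**Theorem 2 (main theorem of [6]).** *Consider the closed loop (1), (2), (5) with gains (3).*

*(a) If (6) holds and $|\tilde v_i^p(t)|\le E_{vi}$ for all $t$, then $\{h_x\ge0\}$ and $\{h_y\ge0\}$ are forward invariant, whatever the motion of the predecessors.*

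*(b) If the predecessors have constant velocity ($a\equiv0$), then $d_x-d_x^*-Tv\to0$ and $d_y-d_y^*\to0$ exponentially.*

*Proof.* (a) By (4), (12), and (6),

$$
\dot h_i+kh_i=k\delta_i-\sigma_i\tilde v_i^p\ge k\delta_i-E_{vi}\ge0.
$$

Thus $\mathrm e^{kt}h_i$ is nondecreasing, and $h_i$ stays nonnegative once it is nonnegative.

(b) Both terms of $\eta_i$ in (13) decay exponentially, the second by Theorem 1. ∎

**Theorem 3.** *In the same closed loop, suppose that $|a_i^p|\le a_{\max}$. Then $\dot e_i=g_de_i$, so $e_i\to0$ exponentially. The error state $(e_x,e_y,\tilde e)$ is GUUB, and*

$$
\limsup_{t\to\infty}|\eta_i|=\limsup_{t\to\infty}|\tilde d_i|\le\epsilon_d
$$

*for every ultimate bound $\epsilon_d$ on the position-estimation errors.*

*Proof.* The claims about $e_i$ and $\eta_i$ are read off from (13), and Theorem 1 bounds $\tilde e$. ∎

*Remark 1 (Hypotheses).* In [6], the hypotheses of Theorem 2(a) are also imposed in Theorem 2(b) and Theorem 3, where they are not needed. Moreover, the proofs above use (3) only through $b,m>0$ and $|c|<bm$. They therefore apply to all gains with $g_d<p<0$ and $0<-g_v<2p(g_d-p)$.

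*Remark 2 (Steering denominator).* The proof of (a) works on any interval on which the solution exists. Suppose that its hypotheses hold, that both channels follow the same robot, and that $h_x(0)\ge0$ and $v\ge0$. Then $d_x\ge d_{sx}>0$, as noted in [6]. With two different predecessors, $d_x\ne0$ on the $Y$-edge is an assumption of both analyses.

## IV. Explicit Bounds and Evaluation

Section III does not depend on this section. Here we show that the constants of [6] also follow from (9). We assume (3) and $|a_i^p|\le a_{\max}$, so that $|a|\le A\triangleq\sqrt2\,a_{\max}$. The rotation $\omega(t)$ remains arbitrary. We write $\langle f,g\rangle\triangleq\operatorname{Re}(\bar fg)$ and note that

$$
c+bm=2b^2,\qquad k\ell=2b(m^2-b^2). \tag{14}
$$

### A. The Original Dissipation Inequality

The rate $\gamma$ in (10) is conservative when $c$ is large and negative. The next result restores the rate of [6] for all gains. Following [6], put

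$$
s\triangleq rz-w,\qquad V_e\triangleq\tfrac12\big(|s|^2+\ell|z|^2+|w|^2\big),
$$

$$
c_a\triangleq a_{\max}^2\Big(\frac4r+\frac{r^2}{k\ell}\Big),\qquad \lambda\triangleq\min\Big\{\frac r3,\ \frac{k\ell}{\ell+2r^2}\Big\}.
$$

**Proposition 1 (inequalities of [6, Theorem 1]).** *With $D\triangleq r|s|^2+k\ell|z|^2$,*

$$
\dot V_e\le-\tfrac12D+c_a\le-\lambda V_e+c_a .
$$

*Proof.* Since $s=bz-\xi$ and $w=bz+\xi$, we have $V_e=|\xi|^2+bm|z|^2$. By (9) and (14),

$$
\dot V_e=-2b|\xi|^2+4b^2\langle\xi,z\rangle-2bm^2|z|^2-2\langle a,\xi\rangle=-D-2\langle a,\xi\rangle .
$$

The remaining estimates are essentially those of [6]. Applying Cauchy–Schwarz to $2\xi=rz-2s$ gives $2|a||\xi|\le\sqrt{2c_aD}\le\frac12D+c_a$. Finally, $|w|^2\le2r^2|z|^2+2|s|^2$ gives $2\lambda V_e\le D$. ∎

### B. Ultimate Bounds

In [6], the ultimate bounds are approximated by

$$
\bar\epsilon_d\triangleq\sqrt{2c_a/(k\ell)},\qquad \bar\epsilon_v\triangleq r\bar\epsilon_d+\sqrt{2c_a/r}.
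$$

These values are true bounds. In particular, Theorem 3 holds with $\epsilon_d=\bar\epsilon_d$.

**Proposition 2.** *With $\mu\triangleq\min\{\ell,bm\}$,*

$$
\limsup_{t\to\infty}|z|\le\frac A\mu\le\bar\epsilon_d,\qquad \limsup_{t\to\infty}|w|\le\frac{kA}\mu\le\bar\epsilon_v .
$$

*Proof.* Let $Z\triangleq\limsup|z|$ and $X\triangleq\limsup|\xi|$, both finite by Theorem 1. By (7) and (11), $mZ\le X$ and $bX\le|c|Z+A$. If $c\ge0$, these give $X\le mA/\ell$.

If $c<0$, set $U\triangleq|\xi|^2+|c||z|^2$. The cross terms in $\dot U$ cancel, and since $m>b$,

$$
\dot U=-2b|\xi|^2-2m|c||z|^2-2\langle a,\xi\rangle\le-bU+A^2/b .
$$

Then (7) gives $X\le A/b$. In both cases $X\le mA/\mu$. Hence $Z\le A/\mu$ and $\limsup|w|\le X+bZ\le kA/\mu$.

For the comparison, (14) gives $c_a=2m^2A^2/(k\ell)$, so $\bar\epsilon_d=2mA/(k\ell)$. Since $k\le2m$ and $k\ell\le2bm^2$, we have $k\ell/(2m)\le\mu$, which means $A/\mu\le\bar\epsilon_d$. Using $\ell=r(k-r)$,

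$$
\bar\epsilon_v=\big(r+\sqrt{k(k-r)}\big)\bar\epsilon_d\ge k\bar\epsilon_d\ge kA/\mu .\qquad\blacksquare
$$

### C. Evaluation at the Published Gains

The tuning $p=g_d/3$, $g_v=-2g_d^2/9$ used in [6] gives exactly $c=0$. The loop in (9) is then a cascade, and every $\gamma<b$ satisfies (10). For $g_d=-15$, $g_v=-50$, $p=-5$, the guarantees compare as follows.

| Quantity | From [6] | This paper |
|---|---|---|
| Decay rate of $\lVert\tilde e\rVert$ when $a\equiv0$ | $\lambda/2=1.5$ s⁻¹ | any $\gamma<5$ s⁻¹ |
| Ultimate position error, $a_{\max}=0.5$ m/s² | $\approx0.019$ m | $\le0.0142$ m |
| Ultimate velocity error, $a_{\max}=0.5$ m/s² | $\approx0.35$ m/s | $\le0.213$ m/s |

For $\omega=0$ and constant $a$, the error system (8) has the equilibrium $z=-a/\ell$, $w=-ka/\ell$. When $c\ge0$, the bounds $A/\mu$ and $kA/\mu$ on $|z|$ and $|w|$ are therefore optimal for (8). At $|a|=0.2$ m/s², the equilibrium has $|z|=0.004$ m and $|w|=0.06$ m/s. These agree with the errors reported for the acceleration phase of the simulation in [6].

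## V. Conclusions

This paper reproved the safety and tracking theorem of [6], in its original unsaturated setting, from two observations: (i) the estimator error is a loop of two first-order filters whose gain bound is below one and independent of the follower's rotation; and (ii) each spacing error is a first-order filter driven by a velocity-estimation error. The same equations recover the original constants and make the approximate ultimate bounds rigorous. Input saturation, and an a priori guarantee on the steering denominator when the two predecessors differ, remain outside the analysis.
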